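# Signalling for Demand Response on a Grid: Which Operators Always Tell the Truth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmission system operator (TSO) observes renewable generation and chooses what to tell price-taking consumers. We determine objectives for which truth telling is optimal under every prior and for every population of consumers. On a lossless grid with at least two nodes, a continuous, monotone, non-constant criterion of the distribution of nodal prices has this property if and only if it depends only on the peak price and the feasible exchanges form the base polytope of a submodular function. Under DC power flow with finite line limits, the second condition means that the grid is radial. Both conditions are already forced by linear demands and public signals, and neither involves the tariff. On such grids, no tariff makes a profit-maximising TSO always truthful. On a single node we classify the continuous criteria without assuming monotonicity. We also show there that, when the curvatures of demands and supply are bounded, an exponential penalty on the price makes truth telling uniquely optimal, and we find the sharp exponent.

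**Keywords:** Bayesian persuasion, demand response, nodal pricing, peak shaving, submodularity

## 1. Introduction

An operator who alerts consumers to the state of the power system knows more than they do, and its alerts move prices. It may therefore gain by blurring what it knows. Aïd, Kowli and Kulkarni [2] model this as Bayesian persuasion, with one node, quadratic generation costs, linear-quadratic consumers and a TSO who minimises cost net of revenue. They prove that marginal cost pricing makes truth telling optimal, and that sufficient overpricing makes silence optimal. They leave the regulator's role for later work.

A regulator rarely knows consumers' preferences or the statistics of generation, and real systems are congested. It needs to know which objectives keep the TSO honest *whatever* the preferences and the statistics. We answer this question for arbitrary increasing tariffs. The answer depends on the TSO's objective and on the shape of the grid, and not on the tariff.

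### 1.1 Main contributions

We consider price-taking consumers and allow the TSO to send them different messages. Call a criterion *truthful* if truth telling minimises it for every prior and every population.

Our main result, Theorem 3.1, concerns lossless grids with at least two nodes. It identifies all continuous, monotone, truthful criteria of the distribution of nodal prices. Apart from constants, they are the nondecreasing functions of the peak price, and these are truthful exactly when the grid is described by submodular cut constraints. Together with Corollary 3.5 and Theorem 3.6, this gives the following classification of continuous criteria.

| System | Demands | Criteria for which truth is always optimal |
|---|---|---|
| One node, affine tariff | linear | those nondecreasing in the convex order |
| One node | arbitrary | nondecreasing functions of the price interval |
| Radial DC grid | linear or arbitrary | among monotone criteria, functions of the peak |
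| Meshed DC grid | linear or arbitrary | among monotone criteria, constants only |

Thus a single line of finite capacity rules out expected generation cost as a truthful objective, and a single loop rules out peak shaving as well. It also follows that the marginal cost theorem of [2] needs both its single node and its restriction on demand (Corollary 3.7).

We then turn to the regulator, on a single node. Fix any prior, and consider a continuous remuneration computed from aggregate metered data. If it is truthful for all populations, its value under truth telling depends only on the highest and lowest net loads (Theorem 3.8). A bound $\kappa$ on the curvature of demands and supply removes this obstacle. The penalty $\mathbb E[e^{\theta P}]$ on the price $P$, with $\theta>0$, is then truthful exactly when $\theta\ge2\kappa$, and truth telling is then the only optimum (Theorem 3.9).

### 1.2 Related works

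Bayesian persuasion is due to Kamenica and Gentzkow [9]. For one receiver with a scalar action and a given expected-utility objective, Kolotilin, Corrao and Wolitzky [11, Theorem 5] show that full disclosure is optimal exactly when no pair of states is worth pooling. We also test truth telling against pooled pairs. The new step is to chain such tests across different markets, which determines the objective itself. Private signals in Gaussian linear-quadratic games are studied in [12], and price volatility across information structures in [3]. Munif et al. [13] relate prices to information revelation in a quadratic model of demand response.

The closest network result is that of Griesbach, Hoefer, Klimm and Koglin [8]. For single-commodity routing with affine delays and uncertain offsets, full revelation always minimises expected total delay among public signals exactly on series-parallel graphs. Topological conditions for information to be harmless in routing appear in [1], and matroids characterise immunity to Braess' paradox in [6]. Candogan and Wu [4] design public signals in spatial markets. These works fix the objective, whereas Theorem 3.1 characterises the objective and the network together. That loop flows produce counterintuitive nodal prices is classical [15].

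## 2. Model

### 2.1 Grid and consumers

There are $d\ge1$ nodes. Renewable generation $q\in\mathbb R^d$ is observed by the TSO only, and has a common prior with bounded support. The vector $z$ of net imports must lie in a compact convex subset $K$ of $H=\{z:\sum_jz_j=0\}$. We assume that for some $r>0$, $K$ contains every $z\in H$ with $\|z\|_\infty\le r$. Put
$$F(\pi)=\arg\max_{z\in K}\pi\cdot z .$$
This set is unchanged when $\pi$ is multiplied by a positive number or shifted by a constant vector.

The price at node $j$ is $P_j=p_j(X_j)$, where the *net load* $X_j$ is the part of consumption served by local conventional generation. The *tariff* $p_j$ is any continuous increasing bijection of $\mathbb R$, with inverse $S_j$. Given nodal consumptions $Y$, prices and imports solve
$$S_j(P_j)+z_j+q_j=Y_j\quad\text{for all }j,\qquad z\in F(P).\tag{1}$$
These are the optimality conditions for minimising $\sum_j\int_0^{Y_j-q_j-z_j}p_j$ over $K$, so the solution exists and is unique. When $p_j$ is the marginal cost, $P$ is the vector of locational marginal prices.

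There are finitely many price-taking consumers. Consumer $i$ is at node $j(i)$ and has a continuous nonincreasing demand $D_i:\mathbb R\to\mathbb R$. The demand is *linear* if it is affine with slope $-\gamma_i\le0$.

The TSO commits to a *policy*, which is a joint distribution of $q$ and messages $(s_i)$ consistent with the prior. The policy is *public* if all messages coincide. An *equilibrium* consists of bounded random consumptions
$$y_i=D_i(m_i),\qquad m_i=\mathbb E[P_{j(i)}\mid s_i],$$
where $P$ solves (1) for the nodal sums $Y$ of the $y_i$.

*Truth telling* is the policy $s_i=q$. Let $D^j$ be the total demand at node $j$. The truthful prices and imports $(P^*,z^*)$ solve (1) with $Y_j=D^j(P_j^*)$. They exist and are unique, because $S_j-D^j$ is again a continuous increasing bijection.

**Remark 2.1 (Uniqueness).** A policy has at most one equilibrium price, as is usual in games with a concave potential [10]. Indeed, two equilibria satisfy
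$$\mathbb E[(P-P')\cdot(Y-Y')]=\sum_i\mathbb E[(m_i-m_i')(y_i-y_i')]\le0,$$
whereas (1) gives $(P-P')\cdot(Y-Y')>0$ whenever $P\ne P'$. Every deviation from truth used below comes with an explicit equilibrium.

**Remark 2.2 (Linear-quadratic consumers).** A consumer in [2] anticipates his effect on an affine tariff of slope $b$ and has effort cost $ca^2/2$. His first-order condition is that of a price taker with linear demand and $\gamma=1/(c+b)$.

**Remark 2.3 (Signs).** As in [2], quantities are not restricted in sign. Adding the same constant to $D^j$ and $q_j$ leaves prices unchanged. Negating all prices and quantities gives a model of the same kind, with grid $-K$.

### 2.2 The criterion of the TSO

The TSO minimises a real *criterion* $J(P)$ that depends only on the distribution of the bounded random vector $P$, or equivalently on that of $X$. Criteria that also involve $q$ are treated in Sections 3.4 and 3.5. We call $J$

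- *continuous* if $J(P^n)\to J(P)$ whenever $P^n\to P$ uniformly;
- *monotone* if $J(P)\le J(P')$ whenever $P\le P'$ coordinatewise;
- *truthful* if $J(P^*)\le J(P)$ for every prior, every population, and every equilibrium price $P$ of any policy.

The first two properties hold for expected generation cost with continuous increasing cost functions. They also hold for quantiles and tail averages of any nodal price. The *peak* and the *trough* of $P$ are
$$\overline P=\operatorname{ess\,sup}\max_jP_j,\qquad \underline P=\operatorname{ess\,inf}\min_jP_j .$$

## 3. Results

### 3.1 When is truth telling always optimal?

Write $z(A)=\sum_{j\in A}z_j$. We call $K$ a *cut grid* if it is a base polytope, that is,
$$K=\{z\in H: z(A)\le\rho(A)\text{ for all }A\}$$
for a submodular set function $\rho$ that vanishes on the empty and full sets. Edmonds' greedy theorem [5] then states that
$$\max_{z\in K}\pi\cdot z=\int_{\mathbb R}\rho(\{j:\pi_j>t\})\,dt.\tag{2}$$
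For $z\in H$ we have $\pi\cdot z=\int z(\{j:\pi_j>t\})\,dt$. Hence, on a cut grid, every $z\in F(\pi)$ satisfies $z(A)=\rho(A)$ for each set $A=\{j:\pi_j>t\}$.

**Theorem 3.1.** *Let $d\ge2$, and fix $K$ and the tariffs. For a continuous, monotone, non-constant criterion $J$, the following are equivalent.*

(i) *$J$ is truthful.*

(ii) *No public policy does strictly better than truth telling when the prior has finite support and all demands are linear.*

(iii) *$K$ is a cut grid, and $J(P)=\psi(\overline P)$ for a nondecreasing function $\psi$.*

The proof uses three auxiliary results. The first is a maximum principle.

**Proposition 3.2.** *On a cut grid, including the case $d=1$, every equilibrium of every policy satisfies $\overline{P^*}\le\overline P$.*

*Proof.* Let $t=\overline P$. Almost surely $m_i\le t$ for all $i$, and so $Y_j\ge D^j(t)$. In such a realisation, suppose that $A=\{j:P_j^*>t\}$ is nonempty. For $j\in A$,
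$$z_j^*=D^j(P_j^*)-S_j(P_j^*)-q_j<Y_j-S_j(P_j)-q_j=z_j .$$
Summing over $A$ gives $\rho(A)=z^*(A)<z(A)\le\rho(A)$, a contradiction. ∎

The second result builds markets with prescribed prices. We describe a finitely valued $P$ as a list of *parcels*, each with a probability mass and a price vector. Parcels may be split at will.

**Lemma 3.3.** *Choose two parcels of $P$, with prices $P^1,P^2$ and mass-weighted mean $m$, and choose $z^l\in F(P^l)$ for $l=1,2$. Place one consumer, with any demand $D_j$, at each node $j$. There are a finitely supported prior and a public policy with equilibrium price $P$, such that $P^*=P$ on all other parcels. On parcel $l$, $P^*$ is the unique vector $Q$ satisfying*
$$z^l+\zeta\in F(Q),\quad\text{where}\quad \zeta_j=D_j(Q_j)-D_j(m_j)+S_j(P_j^l)-S_j(Q_j).\tag{3}$$

*Proof.* On the two chosen parcels, set $q_j=D_j(m_j)-S_j(P^l_j)-z^l_j$ and send one common message. On any other parcel, with price $R$, pick $z\in F(R)$, set $q_j=D_j(R_j)-S_j(R_j)-z_j$, and announce the parcel. Then $P$ is an equilibrium price. Substituting these values of $q$ in the equations for $P^*$ gives the remaining claims. ∎

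The third result is proved in Appendix A. The *top set* of a vector is the set of coordinates at which it is largest.

**Lemma 3.4.** *If $K$ is not a cut grid, there are $\pi\in\mathbb R^d$, $\hat z\in F(\pi)$ and $z\in K$ such that $z_j>\hat z_j$ for every $j$ in the top set of $\pi$.*

*Proof of Theorem 3.1.* Proposition 3.2 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii).

Call a change to a list of parcels *free* if it does not increase $J$. Lowering prices is free, and so are compositions and uniform limits of free changes. By (ii), the change from $P$ to $P^*$ in Lemma 3.3 is free when demands are linear. In that case
$$\zeta_j=\gamma_j(m_j-Q_j)+S_j(P^l_j)-S_j(Q_j).$$

Fix a node $k$, with unit vector $e_k$. Let $\langle u,v\rangle$ denote the vector equal to $u$ at $k$ and to $v$ elsewhere. We satisfy (3) for a parcel in one of two ways.

- **(a)** Its old and new prices are both of the form $\langle u,v\rangle$ with $u\ge v$, and $\zeta=0$. Here we take $z^l\in F(e_k)$, which lies in $F$ of both prices.
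- **(b)** Its old and new prices are both constant vectors, $\sum_j\zeta_j=0$ and $\|\zeta\|_\infty\le r$. Here we take $z^l=0$.

*Step 1. If some parcel is at $\langle u,u\rangle$, then moving another from $\langle u,v\rangle$ to $\langle u,u\rangle$, where $v<u$, is free.*

Pool the two parcels. Their mean is $\langle u,\bar v\rangle$ with $v<\bar v<u$. For $v'\in(v,\bar v)$ put
$$\gamma_j=\frac{S_j(v')-S_j(v)}{\bar v-v'}>0\qquad(j\ne k).$$
Take $v'$ so close to $v$ that $\sum_{j\ne k}\gamma_j(u-\bar v)<r$. By (a), the second parcel moves to $\langle u,v'\rangle$, whatever $\gamma_k$ is.

For the first parcel, try $Q=\langle u-\eta,u-\eta\rangle$. As $\eta\downarrow0$, we have $\zeta_j\to-\gamma_j(u-\bar v)<0$ for $j\ne k$. Also
$$\zeta_k=\gamma_k\eta+S_k(u)-S_k(u-\eta).$$
Since $d\ge2$, for each small $\eta$ some $\gamma_k>0$ makes the sum of the $\zeta_j$ vanish, and then (b) holds. Letting $\eta\downarrow0$ shows that moving only the second parcel, to $\langle u,v'\rangle$, is free.

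By continuity, the levels in $[v,u]$ to which this parcel can be freely raised form a closed set. The argument just given shows that its largest element is $u$.

*Step 2. If some parcel is at $\langle u,u\rangle$, then moving another from $\langle v,v\rangle$ to $\langle u,u\rangle$, where $v<u$, is free.*

Split the first parcel in half, and pool one half with the second parcel. The mean is $\langle\bar v,\bar v\rangle$ with $v<\bar v<u$. For $u'\in(\bar v,u)$ put
$$\gamma_k=0,\qquad\gamma_j=\frac{S_j(u)-S_j(u')}{u'-\bar v}\quad(j\ne k).$$
By (a), the pooled half moves to $\langle u,u'\rangle$. There is $v'\in(v,\bar v)$ with
$$\sum_j\gamma_j(\bar v-v')=\sum_j\big(S_j(v')-S_j(v)\big).$$
For the second parcel and $Q=\langle v',v'\rangle$, the $\zeta_j$ sum to zero and $\|\zeta\|_\infty\le\sum_j\gamma_j(\bar v-v)$. So (b) holds if $u'$ is close to $u$.

Now apply Step 1, using the untouched half, to return the pooled half to $\langle u,u\rangle$. The net effect is to raise the second parcel to $\langle v',v'\rangle$. Conclude by closedness, as in Step 1.

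*Step 3. Let $a<u<t$ and $0<\epsilon<1$. Suppose mass $\epsilon$ is at $\langle t,a\rangle$ and the rest at $\langle a,a\rangle$. Then moving everything to $\langle u,u\rangle$ is free.*

Choose $a=v_0<\dots<v_N=u$ such that
$$\Delta_n:=\sum_j\big(S_j(v_{n+1})-S_j(v_n)\big)\le r\quad\text{for all }n<N.$$
From the mass at $\langle a,a\rangle$, split off a piece of mass $\mu>0$ so small that $\tau=\mu(t-a)/\epsilon$ satisfies $N\tau<t-u$.

Suppose that after $n<N$ rounds the piece is at $\langle v_n,v_n\rangle$, and the parcel of mass $\epsilon$ is at $\langle t_n,a\rangle$ with $t-n\tau\le t_n\le t$. Pool them. Then $t_n>m_k\ge t_n-\tau>u$. Take
$$\gamma_k=\frac{\Delta_n}{m_k-v_{n+1}},\qquad\gamma_j=0\quad(j\neq k).$$
By (b), the piece moves to $\langle v_{n+1},v_{n+1}\rangle$. By (a), the parcel moves to $\langle t_{n+1},a\rangle$, where $t_{n+1}\in(m_k,t_n)$ solves
$$\gamma_k(m_k-t_{n+1})=S_k(t_{n+1})-S_k(t_n).$$
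This continues the induction, so after $N$ rounds the piece is at $\langle u,u\rangle$. Lower the parcel of mass $\epsilon$ to $\langle a,a\rangle$ and apply Step 2.

*Step 4. $J$ depends only on the peak.*

Let $\psi(t)=J(t\mathbf 1)$, which is continuous and nondecreasing. For any bounded $P$, monotonicity gives $J(P)\le\psi(\overline P)$.

Let $u<t<\overline P$. Some node $k$ has $\mathbb P(P_k>t)>0$. So, for small $\epsilon$ and low $a$, $P$ can be lowered to the distribution of Step 3. Hence $J(P)\ge\psi(u)$. Letting $u\uparrow\overline P$ gives $J(P)=\psi(\overline P)$.

*Step 5. $K$ is a cut grid.*

Suppose not, and take $\pi,\hat z,z$ from Lemma 3.4. Normalise $\pi$ to equal $0$ on its top set $A$ and to be at most $-2$ elsewhere. Fix $t\in\mathbb R$. For $\eta\in(0,1)$ put
$$Q=\pi+(t+\eta)\mathbf 1,\qquad \beta_j=S_j(Q_j)-S_j(t)+\hat z_j-z_j .$$
Choose $\eta$ so small that $\beta_j<0$ on $A$. Set $m_j=t$ on $A$. Off $A$, set $m_j=Q_j+1$ if $\beta_j\ge0$, and $m_j=Q_j-1$ otherwise. Then $m\le t\mathbf 1$, and $\gamma_j:=\beta_j/(m_j-Q_j)\ge0$ for every $j$.

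Apply Lemma 3.3 to two parcels of mass $1/2$, at $P^1=t\mathbf 1$ and $P^2=2m-t\mathbf 1$, with $z^1=z$ and these slopes. The peak of $P$ is $t$. On the first parcel, $Q$ satisfies (3) with $\zeta=\hat z-z$, so the peak of $P^*$ is at least $t+\eta$. By (ii), $\psi(t+\eta)\le\psi(t)$.

Thus $\psi$ is continuous and is constant immediately to the right of every point. It is therefore constant, contrary to the hypothesis on $J$. ∎

### 3.2 Radial and meshed grids

A *DC grid* is a connected simple graph with susceptances $b_{uv}>0$ and line limits $0<c_{uv}<\infty$. If $L$ is its weighted Laplacian, then
$$K=\{L\vartheta:\ b_{uv}|\vartheta_u-\vartheta_v|\le c_{uv}\text{ for every line }uv\}.$$

**Corollary 3.5.** *A DC grid with $d\geq2$ is a cut grid if and only if its graph is a tree. On a DC grid containing a cycle, whatever the susceptances, limits and tariffs, every continuous monotone truthful criterion is constant.*

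*Proof.* On a tree, every flow within the limits is generated by some $\vartheta$. By Gale's theorem [7], $z\in H$ is the net import vector of such a flow exactly when each $z(A)$ is at most the total capacity of the lines entering $A$. This capacity is a submodular function of $A$.

Suppose now that the graph has a cycle. The lines whose limits define facets of $K$ must connect all nodes. Otherwise, taking $\vartheta$ to be the indicator of one of their components would give a direction in which $K$ is unbounded. The bridges alone do not connect all nodes, so some facet comes from a line $uv$ on a cycle. Up to sign and additive constants, its normal $\phi$ solves $L\phi=e_u-e_v$.

If $K$ were a cut grid, $\phi$ would take only two values. A node with the higher value and a lower neighbour has $(L\phi)_j>0$, so it is $u$. Likewise, only $v$ has a higher neighbour. Then $uv$ is the only line between the two level sets, which is impossible for a line on a cycle. The last claim follows from Theorem 3.1. ∎

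**Remark 3.1 (Silence can shave the peak).** Take a triangle with equal susceptances and unit limits, so that $K=\{z\in H:|z_u-z_v|\le3\text{ for all }u,v\}$. Let $p_j(x)=x$. The demands are $32$, $29$ and $48-m$, and $q$ equals $(0,0,0)$ or $(24,21,21)$ with equal probabilities.

Under silence the third consumer expects the price $19$, and the price at every node is $30$ in the first state and $8$ in the second. Under truth telling, the first state has prices $(31,28,25)$ and imports $(1,1,-2)$. The warned consumer cuts his load, which removes a counterflow and raises the price at node 1.

**Remark 3.2 (Transport models).** If flows are subject only to line limits, Gale's theorem gives a cut grid on every connected graph. The failure on meshed grids is therefore due to Kirchhoff's voltage law.

### 3.3 A single node

With one node, monotonicity can be dropped.

**Theorem 3.6.** *Let $d=1$ and let $J$ be continuous.*

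(i) *If the tariff is affine, truth telling is optimal for all priors and all linear demands if and only if $J$ is nondecreasing in the convex order.*

(ii) *For any tariff, $J$ is truthful if and only if $J(P')\le J(P)$ whenever $[\underline{P'},\overline{P'}]\subseteq[\underline P,\overline P]$. Necessity requires only finitely supported priors, public policies and one consumer with piecewise linear demand.*

*Proof.* (i) Let $b$ be the slope of the tariff. Subtracting the balance equations for $P$ and $P^*$ gives
$$\Big(\frac1b+\sum_i\gamma_i\Big)P^*=\frac Pb+\sum_i\gamma_im_i .$$
By Jensen's inequality, $P^*$ is below $P$ in the convex order.

Conversely, let $R$ be below $P$ in that order. By Strassen's theorem [14], they can be coupled so that $\mathbb E[P\mid R]=R$. Take one consumer with $D(m)=-\gamma m$, put $q=-\gamma R-S(P)$, and send the message $R$. The equilibrium price is $P$, and $P^*=(P+b\gamma R)/(1+b\gamma)$ tends uniformly to $R$ as $\gamma\to\infty$. Hence $J(R)\le J(P)$.

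(ii) Proposition 3.2 and Remark 2.3 give $\underline P\le P^*\le\overline P$, which proves sufficiency.

For necessity, pool two parcels at prices $a<c$, with mean $m$. Given $a'\in(a,m)$, take
$$D(x)=\frac{S(a')-S(a)}{m-a'}\,(m-x)^+ .$$
By Lemma 3.3, it is free to move the lower parcel to $a'$ while the upper one stays in place. By iteration and continuity, the lower parcel can be moved to any point of $[a,c]$. Symmetrically, the upper parcel can be moved to any such point while the lower one stays in place.

Let $P$ and $P'$ be finitely valued, with price intervals $[a,c]\supseteq[a',c']$ and $a<c$. Set aside two parcels of $P$, of small mass $\epsilon$, at $a$ and at $c$. Any other parcel can be moved freely anywhere in $[a,c]$, by moving it towards one of these two. So we can give the remaining mass the distribution of $P'$, less mass $\epsilon$ at $a'$ and mass $\epsilon$ at $c'$. Finally, move the parcel at $a$ to $a'$, and then the parcel at $c$ to $c'$. Thus $J(P')\le J(P)$.

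Every bounded variable is a uniform limit of finitely valued ones with the same trough and peak, so continuity completes the proof. ∎

### 3.4 Deviation from truth by a profit-maximising TSO

Given continuous generation costs $f_j$, the criterion of [2] is
$$J^{\rm T}=\mathbb E\Big[\sum_jf_j(X_j)-P\cdot Y\Big].$$

**Corollary 3.7.** *For all costs, tariffs and grids, there are a finitely supported prior and a population for which some public policy gives a strictly lower $J^{\rm T}$ than truth telling. Demands can be taken linear if $d\ge2$, and piecewise linear if $d=1$.*

*Proof.* The criterion $-\mathbb E[P_1]$ is not determined by the trough and the peak. If $d\geq2$, apply Theorem 3.1 after reversing signs as in Remark 2.3. If $d=1$, apply Theorem 3.6(ii). In either case we obtain a market of the stated kind and a public policy with $\mathbb E[P_1]>\mathbb E[P_1^*]$.

Add a constant $M$ to $q_1$ and to the demand at node 1. Prices and net loads are unchanged, while the advantage of this policy over truth telling grows by $M\,\mathbb E[P_1-P_1^*]$. Take $M$ large. ∎

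In particular, this applies to quadratic costs priced at the margin, as soon as one line can be congested.

### 3.5 Regulating the TSO

In this section $d=1$. Suppose that a regulator knows the prior and meters $q$ and total consumption, but sees neither preferences nor messages. Through transfers, it can give the TSO any criterion $J(q,X)$ that depends on the joint distribution of $q$ and $X$. We require only that $J$ be continuous under uniform convergence of $X$.

**Theorem 3.8.** *Fix a tariff and a non-degenerate prior. Suppose that, for every population, truth telling minimises such a criterion among all policies, including private ones. Then $J(q,X^*)$ depends on the population only through the essential infimum and supremum of the truthful net load $X^*$.*

The proof is in Appendix B. By Theorem 3.6(ii), these two numbers can indeed be used. A criterion based on them alone may, however, leave the TSO indifferent between many policies. Strict incentives become possible once the regulator can bound curvature.

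For $\kappa\ge0$, call a function *$\kappa$-regular* if it is $C^1$, its derivative never vanishes, and the logarithm of the absolute value of its derivative is $\kappa$-Lipschitz. Non-constant affine functions are $\kappa$-regular for every $\kappa$.

**Theorem 3.9.** *Let $d=1$ and let $S$ be $\kappa$-regular.*

(i) *Let $\theta>0$ and $\theta\ge2\kappa$. For every prior, all $\kappa$-regular demands and every equilibrium of any policy,*
$$\mathbb E[e^{\theta P}]\ge\mathbb E[e^{\theta P^*}].$$
*Equality holds only if $P=m_i=P^*$ almost surely for all $i$, in which case every consumer can infer $q$.*

(ii) *Let $\kappa>0$ and $\Gamma\in C^1(\mathbb R)$. If truth telling minimises $\mathbb E[\Gamma(P)]$ for all priors and all $\kappa$-regular demands, then*
$$\Gamma'(a+h)\ge\Gamma'(a)\,\frac{e^{\kappa h}(e^{\kappa h}-1)}{\kappa h}\qquad(a\in\mathbb R,\ h>0).$$
*In particular, the conclusion of* (i) *fails for $0<\theta<2\kappa$.*

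*Proof.* (i) Treat supply as agent $0$, with $g_0=S'$ and $m_0=P$. For the consumers, put $g_i=-D_i'$. Define
$$w(x)=\frac{\theta e^{\theta x}}{\sum_{i\ge0}g_i(x)}.$$
The logarithm of the denominator is $\kappa$-Lipschitz. Hence $w$ is strictly increasing and each $wg_i$ is nondecreasing. Choose primitives $\Phi_i$ of $wg_i$ with $\sum_{i\ge0}\Phi_i(x)=e^{\theta x}$. Each $\Phi_i$ is convex.

The balance equations for $P$ and $P^*$ give $\sum_{i\ge0}\int_{P^*}^{m_i}g_i=0$. Therefore
$$\sum_{i\ge0}\Phi_i(m_i)-e^{\theta P^*}=\sum_{i\ge0}\int_{P^*}^{m_i}\big(w(x)-w(P^*)\big)g_i(x)\,dx\ \ge 0,$$
with equality only if every $m_i$ equals $P^*$. Jensen's inequality gives $\mathbb E[\Phi_i(m_i)]\le\mathbb E[\Phi_i(P)]$, and summing proves the inequality and the condition for equality. Finally, $P^*$ is strictly decreasing in $q$.

(ii) Take two consumers, with $D_1(x)=-Me^{\kappa x}/\kappa$ and $D_2(x)=e^{-\kappa x}/\kappa$. Put $m=a+h$. Let $P$ equal $a$ with probability $\alpha$, and $m+\alpha h/(1-\alpha)$ otherwise, so that $\mathbb E[P]=m$. Set $q=D_1(P)+D_2(m)-S(P)$. If the first consumer is told $q$ and the second nothing, the equilibrium price is $P$.

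With $Z=S-D_1-D_2$, we have $Z(P^*)-Z(P)=D_2(P)-D_2(m)$. Hence, as $M\to\infty$,
$$M(P^*-P)\to e^{-\kappa P}\big(D_2(P)-D_2(m)\big).$$
Put $G(x)=\Gamma'(x)e^{-\kappa x}$. Optimality of truth telling yields
$$\mathbb E\big[G(P)\,(D_2(P)-D_2(m))\big]\le0.$$
Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives
$$G(a)\big(D_2(a)-D_2(m)\big)\le G(m)\,e^{-\kappa m}h,$$
which is the stated inequality. For $\Gamma(x)=e^{\theta x}$ with $\theta>0$, letting $h\to\infty$ forces $\theta\ge2\kappa$. ∎

**Remark 3.3 (Division of tasks).** On one node with $\kappa$-regular supply and demands, the regulator can price at marginal cost, strip the TSO of its trading profit, and charge it $e^{\theta P}$. The tariff makes informed consumption efficient, and the penalty makes consumers informed. This requires no knowledge of the prior, and no knowledge of preferences beyond $\kappa$. As $\theta\to\infty$, the equivalent criterion $\theta^{-1}\log\mathbb E[e^{\theta P}]$ tends to the peak price.

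## Appendix A. Proof of Lemma 3.4

Suppose that no such $\pi,\hat z,z$ exist. Put $\sigma(\pi)=\max_{z\in K}\pi\cdot z$ and $\rho(A)=\sigma(\mathbf 1_A)$. Call $A$ *tight at $z$* if $z(A)=\rho(A)$. We show in three stages that $K$ is a cut grid.

*If $\hat z\in F(\pi)$, the top set $A$ of $\pi$ contains a nonempty set that is tight at $\hat z$.* The projection of $K-\hat z$ on $\mathbb R^A$ misses the open positive orthant. By separation, $\hat z\in F(\lambda)$ for some nonzero $\lambda\ge0$ supported in $A$. Choose such a $\lambda$ with minimal support $B$. The same argument, applied to $\lambda$, gives another such vector supported in the top set of $\lambda$. By minimality that top set is $B$. So $\lambda$ is a multiple of $\mathbf 1_B$, and $B$ is tight at $\hat z$.

*The top set $A$ of any $\pi$ is tight at some point of $F(\pi)$.* We use induction on $|A|$. Apply the first stage at a point in the relative interior of $F(\pi)$. The resulting nonempty set $B\subseteq A$ is then tight on all of $F(\pi)$. If $B=A$, we are done.

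Otherwise, for $\epsilon>0$, the top set of $\pi-\epsilon\mathbf 1_B$ is $A\setminus B$. By induction it is tight at some $z^\epsilon\in F(\pi-\epsilon\mathbf 1_B)$. A limit point $z^0$ as $\epsilon\downarrow0$ lies in $F(\pi)$, and
$$z^0(A)=\rho(B)+\rho(A\setminus B)\ge\rho(A).$$

*$K$ is a cut grid.* Let $\pi$ be non-constant, with top set $A$ and gap $g$ between its two largest values. For $0<s<g$, the second stage gives a common maximiser of $\pi-s\mathbf 1_A$ and $\mathbf 1_A$. Hence
$$\sigma(\pi)=\sigma(\pi-s\mathbf 1_A)+s\rho(A).$$
Letting $s\uparrow g$ and using induction on the number of distinct values of $\pi$ proves (2).

Consequently, any $z\in H$ with $z(A)\le\rho(A)$ for all $A$ satisfies $\pi\cdot z\le\sigma(\pi)$ for all $\pi$, and so lies in $K$. Finally, (2) gives
$$\rho(A\cup B)+\rho(A\cap B)=\sigma(\mathbf 1_A+\mathbf 1_B)\le\rho(A)+\rho(B).\qquad∎$$

## Appendix B. Proof of Theorem 3.8

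Let $I=[q_-,q_+]$ be the convex hull of the support of the prior. Under truth telling, $X^*=\xi(q)$ for a function $\xi$ on $I$ with difference quotients in $[-1,0]$. The extremes of $X^*$ are $\xi(q_-)$ and $\xi(q_+)$. Write $J[\xi]=J(q,\xi(q))$, and let $\lambda$ be the affine function that agrees with $\xi$ at $q_\pm$. It suffices to prove that $J[\xi]=J[\lambda]$. If $\lambda$ has slope $0$ or $-1$, then $\xi=\lambda$. So assume that its slope lies in $(-1,0)$.

For small $\delta>0$, put $q_L=q_-+\delta$ and $q_U=q_+-\delta$. Let $\Xi_\delta$ be the convex set of functions on $I$ that equal $\lambda$ outside $[q_L,q_U]$ and have difference quotients in $[-1+\delta,-\delta]$. It contains $\lambda$.

The given $\xi$ is a uniform limit of members of $\bigcup_\delta\Xi_\delta$. To see this, extend $g=\xi-\lambda$ by zero, let $c$ be the midpoint of $I$, and let $\tau\downarrow0$ in
$$\lambda(q)+(1-\tau)^2\,g\Big(c+\frac{q-c}{1-\tau}\Big).$$
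So it suffices to show that $J$ is constant on each $\Xi_\delta$. By convexity and symmetry, this follows from the next claim.

*Claim. There is $\eta>0$ such that $J[\xi]\le J[\chi]$ for all $\xi,\chi\in\Xi_\delta$ with $\|\xi-\chi\|_\infty\le\eta$.*

*The population.* Define a demand $D$ by $D(p(\xi(q)))=q+\xi(q)$ for $q\in I$, extended by constants. Any population with total demand $D$ has truthful net load $\xi(q)$. Choose equally spaced levels
$$q_L+\lambda(q_L)=\ell_0<\dots<\ell_n=q_U+\lambda(q_U),$$
with step $\epsilon\le\eta$. Split $D$ among $n+1$ consumers:
$$D_0=\min(D,\ell_0)+(D-\ell_n)^+,\qquad D_i=\min\big(\epsilon,(D-\ell_{i-1})^+\big)\quad(1\le i\le n).$$

*The policy.* Define $t_i\in[q_L,q_U]$ by $t_i+\chi(t_i)=\ell_i$. Tell consumer $0$ the value of $q$, and tell consumer $i\ge1$ whether $q\ge t_i$. Suppose for now that $y_i=\epsilon\mathbf 1_{\{q\ge t_i\}}$ for $i\ge1$. The net load $X$ then solves
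$$X-D_0(p(X))=\sum_{i\ge1}y_i-q.$$
Checking the three ranges $q\le q_L$, $q_L\le q\le q_U$ and $q\ge q_U$ gives
$$\chi(q)-D_0(p(\chi(q)))=\min\big(n\epsilon,(q+\chi(q)-\ell_0)^+\big)-q.$$
The two right-hand sides differ by at most $\epsilon$, and $x\mapsto x-D_0(p(x))$ has difference quotients at least $1$. Hence $|X-\chi(q)|\le\epsilon$.

*Consumers follow these actions.* Let $\alpha>0$ be the smaller of the prior probabilities of $[q_-,q_-+\delta/2]$ and $[q_+-\delta/2,q_+]$. Let $\omega>0$ be the minimum of $p(x+\delta^2/2)-p(x)$ over $x\in\lambda(I)$. Since $\chi$ decreases at rate at least $\delta$,
$$\mathbb E[p(\chi(q))\mid q\ge t_i]\le p(\chi(t_i))-\alpha\omega,\qquad \mathbb E[p(\chi(q))\mid q<t_i]\ge p(\chi(t_i))+\alpha\omega .$$

Define $\tilde q_i$ by $\tilde q_i+\xi(\tilde q_i)=\ell_i$. Then $D_i=\epsilon$ at prices up to $p(\xi(\tilde q_i))$, and $D_i=0$ at prices from $p(\xi(\tilde q_{i-1}))$ on. Both $\tilde q_{i-1}$ and $\tilde q_i$ lie within $2\eta/\delta$ of $t_i$. So the values of $\xi$ at these points lie within $\eta+2\eta/\delta$ of $\chi(t_i)$.

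By uniform continuity of $p$ on bounded sets, we can choose $\eta$, independently of $\xi$, $\chi$ and $n$, so that two things hold. The two threshold prices lie within $\alpha\omega/2$ of $p(\chi(t_i))$, and $|p(X)-p(\chi(q))|\le\alpha\omega/2$. Consumer $i$ then demands $\epsilon$ when told $q\ge t_i$, and $0$ otherwise.

The proposed actions thus form an equilibrium, so $J[\xi]\le J(q,X)$. Letting $n\to\infty$ proves the claim. ∎
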